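# Transition paths need not reveal the more stable state: sharp limits on learning activation barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Duan, Hu and Li proposed to learn a stochastic differential equation from the transition paths between two metastable states. We ask how much such data say about the two activation barriers, for smooth bistable drifts with additive isotropic noise of amplitude $\varepsilon$. The Freidlin–Wentzell most probable transition pathways, taken for all durations and in both directions, determine the sum of the barriers by an explicit formula. They need not determine how the sum is divided. In every dimension $d\ge2$ we construct non-gradient drifts with hyperbolic equilibria that have exactly the same pathways, while the share of one barrier covers any prescribed compact subinterval of $(0,1)$. We also construct two drifts, depending on $\varepsilon$ and converging smoothly, that disagree on which state is more stable but cannot be distinguished from $\exp(\gamma/\varepsilon^2)$ sampled transition paths of fixed durations. Here $\gamma$ can be made arbitrarily close to the smaller barrier. This exponent is optimal: two given bistable drifts with the same stable states and different barriers can be distinguished once $\gamma$ exceeds the smaller of the two values.

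**Keywords:** most probable transition pathway; Markovian bridge process; quasipotential; inverse problem; lower bound

## 1. Introduction

A weakly perturbed system with two stable states $a$ and $b$ switches between them rarely. The Freidlin–Wentzell theory [7] describes the route of a switch by the minimizers of an action functional. It describes the waiting times by two activation barriers, $V(a,b)$ and $V(b,a)$. Their difference decides in which state the system spends most of its time.

A transition is much shorter than the wait for it, so it is attractive to learn the system from transitions alone. Chen, Duan, Hu and Li [3] fit the Euler–Lagrange equation to a most probable transition pathway, or to an average of Markovian bridges. They recover the drift numerically in parametric and in one-dimensional examples, and argue that such data are more informative than ordinary solution samples. Palacio-Rodriguez and Pietrucci [11] recover free energies and rates of one-dimensional Langevin models from about a hundred short trajectories produced by transition path sampling. The relation between bridges and most probable pathways is studied in [8].

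The drift away from the observed paths is naturally hard to learn, as the Maier–Stein experiment in [3] illustrates. A barrier, however, is the action of the observed transition itself. One might therefore expect transition paths to determine it.

There is also an exact theory of bridges. Benjamini and Lee [2] and Fitzsimmons [6] show, under suitable hypotheses, that Markov processes with identical bridges are related by a Doob transform. The bridges depend on the drift only through its curl and the function $|f|^2+\varepsilon^2\nabla\cdot f$; see [4, 12]. These results concern exact equality of laws at a fixed noise level, and do not say how many samples are needed. For Schrödinger operators, an exponentially small perturbation can move the ground state from one well to the other [10, 13]. That effect suggests an instability, but does not provide smooth drifts with hyperbolic equilibria whose transitions agree for every duration.

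In this paper we prove four results for smooth bistable drifts with additive isotropic noise.

1. The Freidlin–Wentzell pathways of all durations, in both directions, determine $V(a,b)+V(b,a)$.
2. In dimension $d\ge2$, no rule based on these pathways estimates $V(a,b)$ better, in worst-case error relative to the sum, than the guess that the two barriers are equal.
3. For sampled paths of fixed durations, deciding which state is more stable can require $\exp(\gamma/\varepsilon^2)$ paths, with $\gamma$ arbitrarily close to the smaller barrier. This is the exponential order of the waiting time for the faster transition.
4. For testing between two given drifts with different barriers, no larger exponent is ever needed.

The examples are non-gradient and smooth, but not analytic. They do not contradict the experiments in [3]. They show that those experiments cannot be extended to general smooth drifts in the plane, whatever learning algorithm is used.

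We use several classical ideas: the Hamilton–Jacobi relation between action, duration and energy (see [1] for barrier crossing), the invariance of the scalar Euler–Lagrange equation under $f\mapsto-f$, the Doob transform, and Le Cam's two-point method [14]. The main work is to hide a change of sign inside a hyperbolic planar system, for all durations at once.

Section 2 fixes the setting and Section 3 states the results. Section 4 gives the example, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Mathematical setup

Consider
$$dX(t)=f(X(t))\,dt+\varepsilon\,dW(t),\qquad X(t)\in\mathbb R^d. \tag{2.1}$$
Let $C_b^\infty$ denote the smooth functions that are bounded together with all their derivatives. We call $f\in C_b^\infty$ **bistable** with stable states $a\ne b$ if:

- $f(w)\cdot w\le-c|w|$ for some $c>0$ and all large $|w|$;
- $f$ has finitely many zeros, all hyperbolic, and $a,b$ are the only stable ones;
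- every forward orbit of $\dot w=f(w)$ converges to a zero.

### 2.1. Action functional and activation barriers

The action of an absolutely continuous path $z$ on $[0,T]$ is
$$S(z)=\frac12\int_0^T|\dot z-f(z)|^2dt=\frac12\int_0^T|\dot z|^2dt+\frac12\int_0^T|f(z)|^2dt-\int_0^T f(z)\cdot dz. \tag{2.2}$$
Other paths have infinite action. Let $s_T(a,b)$ be the minimum over paths from $a$ to $b$ of duration $T$. Waiting at an equilibrium costs nothing, so $s_T$ is nonincreasing in $T$. The **barrier** is
$$V(a,b)=\lim_{T\to\infty}s_T(a,b).$$
In the Freidlin–Wentzell theory, the mean transition time from $a$ to $b$ has exponential order $\exp(V(a,b)/\varepsilon^2)$ [7, Chapter 6]. We use this only to interpret the results.

### 2.2. Most probable transition pathways

A **most probable transition pathway**, or simply a pathway, is a minimizer for $s_T(a,b)$. Pathways exist, are smooth, and solve
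$$\ddot z=(Df-Df^{\top})\dot z+Df^{\top}f .$$
This equation conserves energy. Since $f(a)=0$,
$$|\dot z(t)|^2-|f(z(t))|^2=|\dot z(0)|^2. \tag{2.3}$$

### 2.3. Sampled transition paths

A **sampled transition path** is a sample of the Markovian bridge, that is, of (2.1) conditioned on $X(0)=a$ and $X(T)=b$. Let $\mathbb B_\varepsilon$ be the law of this bridge when $f=0$. By Girsanov's theorem, the law for a drift $f$ is
$$\mathbb Q(d\omega)\ \propto\ \exp\Big\{\varepsilon^{-2}\Big(\int_0^Tf(\omega)\cdot d\omega-\frac12\int_0^T|f(\omega)|^2dt\Big)\Big\}\,\mathbb B_\varepsilon(d\omega), \tag{2.4}$$
with an Itô integral.

**Lemma 2.1.** *Let $f_\varepsilon,f\in C_b^\infty$ with $f_\varepsilon\to f$ uniformly, and fix $T$. The bridge laws of $f_\varepsilon$ satisfy a large deviation principle in the supremum norm, with speed $\varepsilon^{-2}$ and good rate function $I_T=S-s_T(a,b)$ on the paths from $a$ to $b$.*

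For drifts depending smoothly on $\varepsilon$, this is due to Inahama [9]. Appendix B proves the version stated here.

## 3. Main results

### 3.1. What the pathways determine

**Theorem 3.1.** *Let $f\in C_b^\infty$ and $f(a)=f(b)=0$. For each $T>0$, let $z_T$ be any pathway from $a$ to $b$, and $\bar z_T$ any pathway from $b$ to $a$, of duration $T$. Then, with improper integrals in $T$,*
$$V(a,b)=\frac12\int_0^\infty\Big(\frac{|b-a|^2}{T^2}-|\dot z_T(0)|^2\Big)dT-\int_0^1f\big(a+t(b-a)\big)\cdot(b-a)\,dt. \tag{3.1}$$
*Consequently,*
$$V(a,b)+V(b,a)=\int_0^\infty\Big(\frac{|b-a|^2}{T^2}-\frac{|\dot z_T(0)|^2+|\dot{\bar z}_T(0)|^2}{2}\Big)dT. \tag{3.2}$$

The proof is in Appendix A.1. Once the pathways are known, only one number is missing: the work of $f$ along the segment from $a$ to $b$.

### 3.2. What the pathways do not determine

Fix $0<v<\Lambda$ and $0<\delta<\min\{v,(\Lambda-v)/2\}$.

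**Theorem 3.2.** *For every $d\ge2$ there are bistable drifts $f_u$ on $\mathbb R^d$, indexed by $u\in[v,\Lambda]$, with common stable states $a,b$ and the following properties.*

1. *The drifts have the same five zeros and agree near them.*
2. *For every $T>0$ and in both directions, the set of pathways of duration $T$ is independent of $u$.*
3. *For constants $c_1,c_2\in[0,\delta]$ independent of $u$,*
$$V_u(a,b)=u+c_1,\qquad V_u(b,a)=v+\Lambda-u+c_2 .$$

The proof is in Appendix A.2.

**Remark.** (i) Let $\Sigma=V(a,b)+V(b,a)$. Any rule that estimates $V(a,b)$ from the pathways errs by at least $(\Lambda-v)/2$ on some $f_u$. Letting $\Lambda/v\to\infty$ shows that its worst-case error, divided by $\Sigma$, is at least $1/2$. The guess $\Sigma/2$, available from (3.2), attains this value.

(ii) The condition $d\ge2$ is necessary. In one dimension, with $a<b$, a pathway has $\dot z(0)\ne0$, since otherwise it would be constant. By (2.3) it is monotone and determines $|f|$ on $[a,b]$. A bistable drift has exactly one zero in $(a,b)$, and is negative before it and positive after it. So one pathway determines $f$ on $[a,b]$, and hence both barriers.

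### 3.3. The number of sampled transition paths

A sampled path carries more information than a minimizer, because its fluctuations depend on $\nabla\cdot f$. The next theorem shows that this need not help.

**Theorem 3.3.** *Let $d\ge2$. For small $\varepsilon$ there are bistable drifts $f_\varepsilon^+$ and $f_\varepsilon^-$, with stable states $a,b$, that converge in every $C^k$ norm to the drifts $f_v$ and $f_\Lambda$ of Theorem 3.2. Their barriers satisfy*
$$V^+_\varepsilon(a,b),\ V_\varepsilon^-(b,a)\le v+\delta,\qquad V^+_\varepsilon(b,a),\ V_\varepsilon^-(a,b)\ge\Lambda-\delta. \tag{3.3}$$
*For every fixed $T>0$ and in both directions, their bridge laws at noise amplitude $\varepsilon$ satisfy*
$$\limsup_{\varepsilon\to0}\varepsilon^2\log\|\mathbb Q_\varepsilon^+-\mathbb Q_\varepsilon^-\|_{TV}\le-(v-\delta). \tag{3.4}$$

The proof is in Appendix A.3.

Suppose that at most $\exp(\gamma/\varepsilon^2)$ independent transition paths are observed completely and without error, where $\gamma<v-\delta$. Their directions may be chosen freely, and their durations from any fixed finite set. By (3.4) and subadditivity of total variation, the two laws of the data are at distance $o(1)$. Every test of which state is more stable therefore fails with probability at least $1/2-o(1)$ for one of the two drifts. This covers in particular every method based on averaged bridges.

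The exponent cannot be improved beyond the smaller barrier, by this or any other example.

**Theorem 3.4.** *Let $f,\tilde f$ be bistable with the same stable states $a,b$, and suppose $V(a,b)<\tilde V(a,b)$. Let $f_\varepsilon,\tilde f_\varepsilon\in C_b^\infty$ converge uniformly to $f,\tilde f$. For every $\gamma>V(a,b)$ there are a duration $T$ and a test between $f_\varepsilon$ and $\tilde f_\varepsilon$ whose two error probabilities tend to zero, and which uses at most $\exp(\gamma/\varepsilon^2)$ independent transition paths from $a$ to $b$ of duration $T$.*

The proof is in Appendix A.4.

## 4. A planar bistable system

We define the drifts for $d=2$. For $d>2$, append the independent components $-\chi(w_3),\dots,-\chi(w_d)$, with $\chi$ as below. They vanish along pathways and contribute a common factor to the bridge laws, so all conclusions carry over.

### 4.1. The reaction coordinate

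Put $\delta_0=\delta/5$, $\lambda=(\Lambda-v)/2$ and $N=v+\Lambda$. Choose an odd function $P_0\in C_b^\infty(\mathbb R)$, with primitive $G(x)=\int_0^xP_0$, such that:

- $P_0=0$ on $[-1,1]$, $P_0>0$ on $(1,6)$, $P_0<0$ on $(6,\infty)$, and $P_0'(6)<0$;
- $P_0$ is constant on $[3,4]$ and equals $-1$ on $[7,\infty)$;
- $2G(6)=v$ and $2G(2)\ge v-\delta_0$;
- $G(x)=e^{-1/(x-1)}$ for small $x-1>0$.

Let $p_1,p_2,\dots$ be rescaled translates of one nonnegative smooth bump. Give them disjoint supports in $[1/2,1]$, widths proportional to $j^{-2}$, and integrals $2^{-j}\lambda$. For any choice of signs, $p=\sum_j\pm p_j$ converges in every $C^k$ norm, and $|p|=p_*:=\sum_jp_j$. The integral of $p$ can take every value in $[-\lambda,\lambda]$.

For $u\in[v,\Lambda]$, choose signs with $\int p=v+\lambda-u$, and set $P=P_0+p$. Thus $p=p_*$ for $u=v$, and $p=-p_*$ for $u=\Lambda$. Writing $P_\pm=\max(\pm P,0)$, we have
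$$2\int_{-6}^6P_-\,dx=u,\qquad 2\int_{-6}^6P_+\,dx=v+\Lambda-u. \tag{4.1}$$

### 4.2. The drift

Let $\alpha$ be smooth, with $\alpha=0$ on $(-\infty,0]$, $\alpha=1$ on $[1,\infty)$, and $\alpha'>0$ on $(0,1)$. Let $\chi$ be smooth, odd and nondecreasing, with $\chi'(0)>0$ and $\chi=1$ on $[1/2,\infty)$. Set
$$K=N,\qquad A=2N+2\sup|P|+2\sup|P'|.$$
These constants do not depend on $u$. Two more constants, $R\ge100$ and $H>0$, are chosen large in Appendix A.2.

Take $a=(-6,24)$ and $b=(6,-4)$. Put $y_*(x)=24$ for $x\le 0$ and $y_*(x)=-4$ for $x>0$, and define
$$\begin{aligned}
\kappa(x)&=\alpha(|x|-4),\\
D(y)&=\chi(y)\,\chi(4R-y)\,\chi(4R+y),\\
r(x,y)&=-A\operatorname{sgn}(y)\,\alpha(4-|x|)\,\alpha\big(|y|-2R+R\,\alpha(2|x|-4)\big),\\
q(x,y)&=A\,x\,\alpha(2-|x|)\,\alpha(2-2|y|),\\
M(x,y)&=\alpha(3-|x|)\,\alpha(2-|y|).
\end{aligned}$$
The drift is
$$f_u=F-H\nabla M,\qquad F=\begin{pmatrix}P(x)+r(x,y)+q(x,y)\\ K(1-\kappa(x))D(y)-K\kappa(x)\,\chi\big(y-y_*(x)\big)\end{pmatrix}. \tag{4.2}$$
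It belongs to $C_b^\infty$. Moreover $|F|\le C_0$, with $C_0$ independent of $u,R,H$.

### 4.3. Where the signs are hidden

Define the closed sets
$$\mathcal D_0=[-2,2]\times[-1,1],\qquad\mathcal D_\infty=\{|x|\le2,\ |y|\ge2R\},\qquad\mathcal D=\mathcal D_0\cup\mathcal D_\infty .$$
Directly from the definitions,
$$r=q=\partial_xM=0\quad\text{on }\{|x|\le2\}\setminus\mathcal D. \tag{4.3}$$
So outside $\mathcal D$, changing the signs in $p$ changes neither $|f_u|$ nor the curl of $f_u$.

In one dimension, such sign changes would require degenerate equilibria. Here the vertical drift keeps the state moving. A state that stalls in the strip $|x|\le1$ is carried to large $|y|$, where $r$ returns it to the well from which it came. The term $q$ makes the origin a hyperbolic source.

Both terms reveal the signs, but only inside $\mathcal D$. The set $\mathcal D_0$ lies on top of the high hill $HM$. The set $\mathcal D_\infty$ is too far away for a short transition, and a long transition that visits it must climb out of a well a second time.

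## 5. Conclusion

For general smooth bistable drifts in dimension at least two, the Freidlin–Wentzell pathways determine the sum of the barriers, but can leave its division almost arbitrary. With sampled paths of fixed durations, the worst-case exponent for distinguishing two barrier values is the smaller of those values. Formula (3.1) identifies a single additional measurement that, together with the pathways, determines both barriers.

The sampling results have three restrictions. The durations stay fixed as $\varepsilon\to0$. The two alternatives in Theorem 3.3 depend on $\varepsilon$, as is usual in minimax lower bounds. Theorem 3.4 gives a test between two specified drifts, and does not give a uniform estimator.

## Appendix A. Proofs of the theorems

### A.1. Proof of Theorem 3.1

Write $z(t)=\xi(t/T)$, with $\xi$ defined on $[0,1]$. By (2.2),
$$S(z)=\frac{\mathcal K(\xi)}T-\mathcal W(\xi)+T\,\mathcal U(\xi),$$
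where $\mathcal K=\frac12\int|\xi'|^2$, $\mathcal W=\int f(\xi)\cdot d\xi$ and $\mathcal U=\frac12\int|f(\xi)|^2$.

For $T$ in a compact subset of $(0,\infty)$, the quantities $\mathcal K$ and $\mathcal U$ are bounded on minimizers. Hence $s_T=s_T(a,b)$ is locally Lipschitz in $T$. Freezing a minimizer $\xi_T$ and varying the duration gives a smooth upper bound for $s$ that touches it at $T$. At every point of differentiability, (2.3) therefore gives
$$\frac{ds_T}{dT}=-\frac{\mathcal K(\xi_T)}{T^2}+\mathcal U(\xi_T)=-\frac12|\dot z_T(0)|^2. \tag{A.1}$$

Let $\xi_0(t)=a+t(b-a)$ and $n=\|\xi'-\xi_0'\|_{L^2}$. Then $\mathcal K(\xi)=\frac12|b-a|^2+\frac12n^2$. Since $f$ is bounded and Lipschitz, $|\mathcal W(\xi)-\mathcal W(\xi_0)|\le Cn$. Minimizing over $n$ for a lower bound, and using $\xi_0$ for an upper bound, we get
$$-\frac{C^2T}2\le s_T-\frac{|b-a|^2}{2T}+\mathcal W(\xi_0)\le T\,\mathcal U(\xi_0).$$
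Thus $s_T-|b-a|^2/(2T)$ tends to $-\mathcal W(\xi_0)$ as $T\to0$, and to $V(a,b)$ as $T\to\infty$. Integrating its derivative by (A.1) proves (3.1). The work along the segment changes sign when $a$ and $b$ are exchanged, which proves (3.2). ∎

### A.2. Proof of Theorem 3.2

We write $f=f_u=(f^1,f^2)$. All choices of constants below are uniform in $u$.

We shall repeatedly use the inequality $\frac12|\dot z-f|^2\ge(\dot z-f)\cdot\nabla\varphi-\frac12|\nabla\varphi|^2$. For a $C^1$ function $\varphi$, it shows that
$$f\cdot\nabla\varphi+\tfrac12|\nabla\varphi|^2\le0\ \text{ along }z|_{[s,t]}\quad\Longrightarrow\quad S(z|_{[s,t]})\ge\varphi(z(t))-\varphi(z(s)). \tag{A.2}$$
In particular, moving one coordinate across an interval of length $h$, against a drift component of size at least $k$, costs at least $2kh$.

**Lemma A.1.** *The drift $f_u$ is bistable, with two saddles and one source. This remains true if $P$ is replaced by a sufficiently $C^1$-close smooth function that equals $P$ for $|x|\ge3$.*

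*Proof.* Both components are bounded. Also $f^1=-\operatorname{sgn}x$ for $|x|\ge7$, and $f^2=-K\operatorname{sgn}y$ for $|y|\ge4R+1$. This gives the condition at infinity.

The flow crosses the lines $x=\pm4$ outward. In $|x|\ge4$ we have $\dot x=P_0(x)$, so $x\to\pm6$. Eventually $\dot y=-K\chi(y-y_*)$, and the orbit converges to $a$ or $b$. Both are hyperbolic sinks.

Now consider an orbit that stays in $|x|<4$. It satisfies $\dot y=KD(y)-H\partial_yM$. The last term vanishes for $|y|\ge2$ and for $y=0$, and never points toward $y=0$. Hence either $y\equiv0$ or $y\to\pm4R$.

For $y\ge2R+1$ we have $\dot x=P(x)-A\alpha(4-|x|)$. The right side is negative on $[-4,3]$. Since $P$ is a positive constant on $[3,4]$, it has exactly one zero $x_1\in(3,4)$, with positive derivative. This gives the hyperbolic saddle $(x_1,4R)$. In the same way, $y\le-2R-1$ gives the saddle $(-x_1,-4R)$.

On $y=0$ we have $\dot x=P(x)+Ax\alpha(2-|x|)-H\partial_xM$. The right side has positive derivative on $[-1,1]$, and has strictly the sign of $x$ on $1\le|x|\le4$. Its only zero gives a hyperbolic source at the origin.

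In each case $x$ eventually solves a scalar autonomous equation, so the orbit converges. The strict inequalities used on $|x|\le3$ persist under a small $C^1$ change of $P$, which can only move the source. ∎

**Lemma A.2.** *If $R$ is large enough, independently of $H$, every path from $\{|x|\ge4,\ |y|\le R/2\}$ to $\{|y|\ge R\}$ has action at least $v-2\delta_0$.*

*Proof.* We treat a path starting in $x\ge4$; the other case is the same with $x$ replaced by $-x$. Stop the path when $|y|$ first equals $R$. Until then $r=0$, so $f^1\ge P_0$ for $x\ge1$. Choose $x_0\in(1,2)$ with $2G(x_0)=\delta_0$.

If $x$ reaches $x_0$, apply (A.2) with $\varphi=-2G(x)$ to a passage from $4$ to $x_0$ within $[x_0,4]$. Its action is at least $2G(4)-\delta_0\ge v-2\delta_0$.

Otherwise $x>x_0$ throughout. Consider the final time interval on which $|y|$ goes from $R/2$ to $R$ within $[R/2,R]$. There
$$f^1=P_0(x),\qquad\operatorname{sgn}(y)f^2=K(1-2\kappa(x)).$$
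Set
$$C=\frac{2K}{\min_{[x_0,5]}P_0},\qquad U=|y|-C\int_1^x\alpha(6-\xi)\,d\xi .$$
Checking $x\le5$ and $x\ge5$ separately gives $f\cdot\nabla U\le-K$. Also $|\nabla U|^2\le1+C^2$. So (A.2) applies to $\varphi=2KU/(1+C^2)$, and the action is at least $2K(R/2-5C)/(1+C^2)$. This exceeds $v$ for large $R$. ∎

**Lemma A.3.** *Let $R$ be as in Lemma A.2. Every path from $a$ to $b$ has action at least $u$. If it meets $\mathcal D_\infty$, its action is at least $u+v-3\delta_0$. The same holds from $b$ to $a$, with $u$ replaced by $v+\Lambda-u$.*

*Proof.* We may assume that the action is less than $N$. Let $t_1$ be the first time at which $x\ge4$ and $|y|\le R/2$.

We have $f^2=K$ on $\{x\le4,\ 3\le y\le7/2\}$. A descent from $y=7/2$ to $y=3$ by time $t_1$ would therefore cost at least $K=N$. Hence $y>3$ on $[0,t_1]$. On this time interval $q=0$, $\nabla M=0$ and $r\le0$, so $f^1\le P(x)$.

It follows that (A.2) applies on every subinterval of $[0,t_1]$ to the nondecreasing function
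$$\varphi(x)=2\int_{-6}^xP_-\,d\xi .$$
By (4.1), $\varphi(4)=u$. Thus the action on $[0,t_1]$ is at least $u$.

Suppose that the path is in $\mathcal D_\infty$ at time $t_0$. If $t_0>t_1$, Lemma A.2 adds $v-2\delta_0$ on $[t_1,t_0]$, and we are done.

If $t_0<t_1$, then $y(t_0)\ge2R$, and Lemma A.2 gives a cost of at least $v-2\delta_0$ on $[0,t_0]$. Let $t_2\le t_1$ be the first time after $t_0$ at which $|x|=4$. On $[t_0,t_2]$ we have $y>R+1$, because descending from $2R$ to $R+1$ would cost at least $2K(R-1)\ge N$.

If $x(t_2)=4$, the path crosses $5/2\le x\le3$ to the right, where $f^1=P-A\le-A/2$. This costs at least $A/2\ge N$, which is excluded. So $x(t_2)=-4$, and the action on $[t_2,t_1]$ is at least $u-\varphi(-4)\ge u-\delta_0$. Adding the two costs proves the claim.

For the reverse direction, replace $(x,y)$ by $(-x,-y)$ and $P_-$ by $P_+$. The required identity $f^2=-K$ holds on $\{x\ge-4,\ -7/2\le y\le-3\}$. ∎

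The first part of this proof also applies to any modification of $P$ on $|x|\le3$. It gives
$$V(a,b)\ge\min\Big\{N,\ 2\int_{-6}^4P_-\Big\},\qquad V(b,a)\ge\min\Big\{N,\ 2\int_{-4}^6P_+\Big\}. \tag{A.3}$$

**Lemma A.4.** *There is a $T_0$, independent of $H$ and of all sufficiently large $R$, such that*
$$s_{T_0}(a,b)\le u+2\delta_0,\qquad s_{T_0}(b,a)\le v+\Lambda-u+2\delta_0 .$$

*Proof.* Let $\vartheta=\delta_0/12$. Move $x$ from $-6$ to $6$ with speed $\dot x=(P(x)^2+\vartheta^2)^{1/2}$, and let $y$ solve $\dot y=F^2(x,y)$ from $y=24$. This takes time at most $12/\vartheta$, so $|y|\le24+12K/\vartheta<R$ when $R$ is large.

Since $F^2(x,24)\ge0$ for $x\le4$, we have $y\ge24$ while $x\le4$. Hence $r$, $q$ and $\nabla M$ vanish along the path. Its action is
$$\int_{-6}^6\frac{(\dot x-P)^2}{2\dot x}\,dx\le\int_{-6}^6(\dot x-P)\,dx\le\int_{-6}^6(|P|-P+\vartheta)\,dx=u+\delta_0 .$$
Next keep $x=6$ and let $y$ relax at no cost. Within a time independent of $R$ and $H$, the path is so close to $b$ that a unit-speed segment to $b$ costs at most $\delta_0$. Then wait at $b$.

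The reverse path is constructed in the same way. Along it, $y\le-4$ while $x\ge-4$. ∎

**Lemma A.5.** *The constants $R$ and $H$ can be chosen so that, for all $u$, all $T>0$ and both directions, every transition of duration $T$ that meets $\mathcal D$ has action at least $s_T+v-\delta$.*

*Proof.* Put $\ell=|b-a|$. The segment from $a$ to $b$ lies on the line $y=10-7x/3$, so it misses $\operatorname{supp}M=[-3,3]\times[-2,2]$. Therefore
$$s_T\le\frac{(\ell+C_0T)^2}{2T}. \tag{A.4}$$
Since $M(a)=M(b)=0$, the term $H\nabla M$ does no work on a transition. By (2.2), a transition of length $L$ satisfies
$$S\ge\frac{L^2}{2T}-C_0L. \tag{A.5}$$

*Short durations.* A transition that meets $\mathcal D$ has length $L\ge\ell+c_0$, with $c_0>0$ independent of $R\ge100$. By (A.4) and (A.5), there is a $T_1>0$, independent of $R$ and $H$, such that $S-s_T\ge v$ whenever $T\le T_1$. For $T\ge T_1$, monotonicity and (A.4) give $s_T\le C_1$, with $C_1$ independent of $R$ and $H$.

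*The set $\mathcal D_0$.* Where $\partial_xM\ne0$, the component $F^1=P_0$ has the sign of $x$. Where $\partial_yM\ne0$, the component $F^2=KD$ has the sign of $y$. Thus $F\cdot\nabla M\le0$ everywhere. For $\varphi=2HM$ this gives
$$f\cdot\nabla\varphi+\tfrac12|\nabla\varphi|^2=2H\,F\cdot\nabla M\le0 .$$
Since $M=1$ on $\mathcal D_0$, reaching that set costs at least $2H$. Choose $2H\ge C_1+v$.

*The set $\mathcal D_\infty$.* A transition that meets it has length at least $R$. For $T_1\le T\le T_0$ and large $R$, (A.5) gives $S\ge R^2/(2T_0)-C_0R\ge C_1+v$. For $T\ge T_0$, Lemmas A.3 and A.4 give $S-s_T\ge v-5\delta_0=v-\delta$. ∎

*Proof of Theorem 3.2.* Property 1 follows from Lemma A.1, since $p$ is supported in $[1/2,1]$.

Take $u,\hat u\in[v,\Lambda]$, with corresponding functions $p,\hat p$. The difference $f_u-f_{\hat u}=(p(x)-\hat p(x),0)$ is a gradient. By (4.3) and $|p|=|\hat p|$, we have $|f_u|=|f_{\hat u}|$ outside $\mathcal D$. So (2.2) gives, for every finite-action path from $a$ to $b$ that avoids $\mathcal D$,
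$$S_u(z)-S_{\hat u}(z)=-\int(p-\hat p)\,dx=u-\hat u .$$
In the reverse direction the difference is $\hat u-u$.

By Lemma A.5, all minimizers of both functionals avoid $\mathcal D$. They therefore coincide, which proves property 2. The minimum values differ by the same constants for every $T$. Hence $V_u(a,b)-u$ and $V_u(b,a)-(v+\Lambda-u)$ are independent of $u$. By Lemmas A.3 and A.4, both lie in $[0,2\delta_0]$. ∎

### A.3. Proof of Theorem 3.3

*Step 1: the drifts.* Let $\eta=\exp(-\sqrt{\log(1/\varepsilon)})$ and $\zeta(x)=\alpha(3-|x|)$. Define
$$g=(p_*+\eta)\,e^{-2G/\varepsilon^2},\qquad m=P_0-\frac{\varepsilon^2}2\,\frac{p_*'}{p_*+\eta},\qquad P_\varepsilon^\pm=m\pm\zeta g .$$
Differentiating $\log g$ gives
$$2mg+\varepsilon^2g'=0. \tag{A.6}$$
Thus $m+g$ and $m-g$ are scalar drifts related by a Doob transform. Let $f_\varepsilon^\pm$ be (4.2) with $P$ replaced by $P_\varepsilon^\pm$.

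The $j$-th derivative of $m-P_0$ is $O(\varepsilon^2\eta^{-j-1})$, which tends to zero. Since $G=0$ and $\zeta=1$ on the support of $p_*$,
$$\zeta g=p_*+\eta\,\zeta\,e^{-2G/\varepsilon^2}.$$
On $1<|x|\le3$, the prescribed form of $G$ near $|x|=1$ gives $|G^{(j)}|\le C_jG(1+|\log G|)^{2j}$. Put $t=G/\varepsilon^2$. For $j\ge1$, the $j$-th derivative of $e^{-2G/\varepsilon^2}$ is then a finite sum of terms bounded by
$$C\,t^ie^{-2t}(1+|\log t|+|\log\varepsilon|)^{2j},\qquad 1\le i\le j .$$
It is therefore $O(|\log\varepsilon|^{2j})$. Since $\eta|\log\varepsilon|^{2j}\to0$, we conclude that $P_\varepsilon^\pm\to P_0\pm p_*$ in every $C^k$ norm.

We also have $P_\varepsilon^\pm=P_0$ for $|x|\ge3$. By Lemma A.1, the drifts $f_\varepsilon^\pm$ are bistable for small $\varepsilon$. The lower bounds in (3.3) follow from (A.3) and (4.1). The upper bounds follow by evaluating the actions of $f^\pm_\varepsilon$ on the fixed paths of Lemma A.4.

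*Step 2: the likelihood ratio.* Put $k=r+q-H\partial_xM$. Then
$$f_\varepsilon^+-f_\varepsilon^-=(2\zeta g,0),\qquad|f_\varepsilon^+|^2-|f_\varepsilon^-|^2=4(m+k)\zeta g .$$
By Itô's formula, $\int_0^T2\zeta g\,dx$ equals a constant depending only on the endpoints, minus $\varepsilon^2\int_0^T(\zeta g)'dt$. Substituting in (2.4) and using (A.6), we obtain
$$\frac{d\mathbb Q_\varepsilon^+}{d\mathbb Q_\varepsilon^-}=c_\varepsilon e^{-\Psi},\qquad\Psi=\varepsilon^{-2}\int_0^T(2k\zeta+\varepsilon^2\zeta')\,g\,dt,$$
for a constant $c_\varepsilon>0$.

Suppose that the path avoids $\mathcal D$. The integrand vanishes for $|x|\le2$, by (4.3), and it vanishes for $|x|\ge3$. For $2\le|x|\le3$ we have $g\le e^{-2G(2)/\varepsilon^2}$. Hence, on such paths,
$$|\Psi|\le CT\varepsilon^{-2}e^{-(v-\delta_0)/\varepsilon^2}. \tag{A.7}$$

*Step 3: total variation.* If $c_\varepsilon\ge1$, then
$$\|\mathbb Q_\varepsilon^+-\mathbb Q_\varepsilon^-\|_{TV}=\mathbb E^-(1-c_\varepsilon e^{-\Psi})_+\le\mathbb E^-\min(1,|\Psi|).$$
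If $c_\varepsilon<1$, exchanging the two laws gives the same bound with $\mathbb E^+$. By (A.7),
$$\|\mathbb Q_\varepsilon^+-\mathbb Q_\varepsilon^-\|_{TV}\le\max_\pm\mathbb Q_\varepsilon^\pm(\omega\text{ meets }\mathcal D)+CT\varepsilon^{-2}e^{-(v-\delta_0)/\varepsilon^2}.$$
The set of paths meeting $\mathcal D$ is closed. By Lemma A.5, the rate functions of $f_v$ and $f_\Lambda$ are at least $v-\delta$ on it. Lemma 2.1 now gives (3.4). ∎

### A.4. Proof of Theorem 3.4

Write $V=V(a,b)$ and $\tilde V=\tilde V(a,b)$. Tildes refer to $\tilde f$.

**Lemma A.6.** *There are a duration $T$ and a path $z$ from $a$ to $b$ such that $I_T(z)<\gamma$ and $\tilde I_T(z)\ne I_T(z)$.*

*Proof.* Suppose not. We show that $\tilde V\le V$.

*Step 1: the actions differ by a constant.* Call a path from $a$ to $b$, of any duration, *admissible* if $S(z)<V+\gamma$. Extend it to a longer duration $T$ by waiting at $b$. Then $I_T(z)\le S(z)-V<\gamma$, so $\tilde S(z)-S(z)=\tilde s_T-s_T$. Letting $T\to\infty$ gives
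$$\tilde S(z)-S(z)=\tilde V-V\quad\text{for every admissible }z. \tag{A.8}$$

*Step 2: local consequences.* Let $\Omega$ be the set of points visited by admissible paths. At any $w\in\Omega$, a loop of sufficiently small action can be inserted into an admissible path. Short trips out and back show that $\Omega$ is open. By (A.8), every sufficiently cheap loop at $w$ has the same action for both drifts.

Constant loops give $|\tilde f|=|f|$ on $\Omega$. Put $e=\tilde f-f$. Small closed polygons and (2.2) then show that $De$ is symmetric on $\Omega$.

*Step 3: the drifts agree near $b$.* On a ball around $b$ in $\Omega$, write $e=\nabla\varphi$. The identity $|\tilde f|=|f|$ gives
$$f\cdot\nabla\varphi=-\tfrac12|e|^2,\qquad\tilde f\cdot\nabla\varphi=\tfrac12|e|^2 .$$
For $w$ close to $b$, both forward orbits stay in the ball and converge to $b$. The first identity gives $\varphi(w)\ge\varphi(b)$, and the second gives $\varphi(w)\le\varphi(b)$. Hence $e=0$ near $b$.

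*Step 4: agreement along orbits.* Differentiating $2f\cdot e+|e|^2=0$ and using the symmetry of $De$ gives $De\,f=-D\tilde f^{\top}e$ on $\Omega$. Along an orbit of $f$ in $\Omega$, the vector $e$ thus solves a homogeneous linear differential equation. If the orbit converges to $b$, then $e$ vanishes at late times, and hence along the whole orbit. Such an orbit is also an orbit of $\tilde f$.

*Step 5: a failed attempt.* Choose $\beta>0$ with $V+4\beta<\gamma$ and $V+3\beta<\tilde V$. Let $B_a,B_b$ be the basins of attraction for $f$. Their union is dense, because its complement is a finite union of stable manifolds of dimension less than $d$.

Take a path from $a$ to $b$ with action less than $V+\beta$. Let $z_1$ be its initial part, ending at its first point $w$ in $\overline{B_b}$. By density, $w\in\overline{B_a}$ as well.

Construct a path $\pi_b$ from $w$ to $b$ as follows. Take a short unit-speed segment into $B_b$, follow the flow of $f$ for a long time, and finish with another short segment. Construct $\pi_a$ from $w$ to $a$ in the same way. We can arrange $S(\pi_a),S(\pi_b)<\beta$.

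The concatenation $z_1\pi_b$ is admissible however long the flow is followed. So the whole forward orbit used in $\pi_b$ lies in $\Omega$. By Step 4 it costs nothing for $\tilde f$. With sufficiently short segments, we therefore also have $\tilde S(\pi_b)<\beta$.

The concatenation $z_1\pi_az_1\pi_b$ has action less than $2V+4\beta$, so it is admissible too. Subtracting the identities (A.8) for the two concatenations gives
$$\tilde S(z_1\pi_a)=S(z_1\pi_a)<V+2\beta .$$
Thus $\tilde V\le\tilde S(z_1)+\tilde S(\pi_b)<V+3\beta$, a contradiction. ∎

*Proof of Theorem 3.4.* Take $T$ and $z$ from Lemma A.6. After exchanging the names of the drifts if necessary, we can choose $c$ with
$$I_T(z)<c<\min\{\gamma,\tilde I_T(z)\}.$$
By lower semicontinuity, there is a closed ball $\mathcal O$ around $z$ with $\inf_{\mathcal O}\tilde I_T>c$. Observe $n=\lfloor e^{c/\varepsilon^2}\rfloor$ paths. By Lemma 2.1,
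$$n\,\mathbb Q_\varepsilon(\mathcal O)\to\infty,\qquad n\,\tilde{\mathbb Q}_\varepsilon(\mathcal O)\to0 .$$
Decide for $f_\varepsilon$ if at least one observed path lies in $\mathcal O$. Both error probabilities tend to zero. ∎

## Appendix B. Large deviations of the bridges

We prove Lemma 2.1. By Schilder's theorem and contraction, $\mathbb B_\varepsilon$ satisfies a large deviation principle with good rate function
$$J(\omega)=\frac12\int_0^T|\dot\omega|^2dt-\frac{|b-a|^2}{2T}.$$
Under $\mathbb B_\varepsilon$ we have $d\omega=\frac{b-\omega}{T-t}dt+\varepsilon\,d\hat W$, where $\hat W$ is a Brownian motion. Moreover,
$$\int_0^T\frac{|b-\omega_t|}{T-t}\,dt\le|b-a|+\varepsilon Z,$$
where $Z$ is an almost surely finite seminorm of a standard Brownian bridge. Fernique's theorem gives $\mathbb Ee^{sZ}\le Ce^{Cs^2}$. Combining this with the Cauchy–Schwarz inequality and the exponential martingale bound yields
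$$\mathbb E\exp\Big(\varepsilon^{-2}\int_0^Th\cdot d\omega\Big)\le C\exp\big(C(\rho+\rho^2)/\varepsilon^2\big) \tag{B.1}$$
for every adapted process $h$ with $|h|\le\rho$.

Let
$$\Phi_\varepsilon=\int_0^Tf_\varepsilon(\omega)\cdot d\omega-\frac12\int_0^T|f_\varepsilon(\omega)|^2dt .$$
Let $\Phi$ be the same functional with $f$, defined on paths with $J<\infty$. Let $\Phi^n$ be obtained from $\Phi$ by replacing its first integral with the left Riemann sum on $n$ equal intervals. Each $\Phi^n$ is continuous in the supremum norm, and $\Phi^n\to\Phi$ uniformly on the sublevel sets of $J$.

Fix $\rho,\tau>0$. The event that $\omega$ oscillates by at least $\rho$ on some mesh interval has a large deviation cost tending to infinity with $n$. Off this event, and for small $\varepsilon$, the integrand of the stochastic integral in $\Phi_\varepsilon-\Phi^n$ is bounded by $\rho'=(1+\operatorname{Lip}f)\rho$. The time integrals differ by $o(1)$ uniformly.

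Truncate this integrand at size $\rho'$, and apply (B.1) to it after multiplying by $\pm1/\rho'$. Markov's inequality gives
$$\limsup_{n\to\infty}\limsup_{\varepsilon\to0}\varepsilon^2\log\mathbb B_\varepsilon\big(|\Phi_\varepsilon-\Phi^n|>2\tau\big)\le2C-\tau/\rho' .$$
Letting $\rho\to0$ shows that the left side is $-\infty$.

We now apply the extended contraction principle [5, Theorem 4.2.23]. It transfers a large deviation principle with good rate function through continuous, exponentially good approximations that converge uniformly on sublevel sets. The pair $(\omega,\Phi_\varepsilon)$ therefore satisfies a large deviation principle with good rate function $J(\omega)$ on the graph of $\Phi$, and $+\infty$ elsewhere.

By (B.1), $\limsup_{\varepsilon\to0}\varepsilon^2\log\mathbb Ee^{2\Phi_\varepsilon/\varepsilon^2}<\infty$. Under this moment condition, Varadhan's lemma [5, Section 4.3] applies to the tilted measures (2.4). Their rate function is
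$$J-\Phi-\inf(J-\Phi)=S-s_T(a,b).$$
It is good because $f$ is bounded and Lipschitz. ∎
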